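\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TEAM}{\textsc{TEAM-Design}}

\title{Matching the Optimal Level: An Elementary Proof of the Square-Root Replay Rule for Human--Agent Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To show that a human--AI workflow outperforms both the human alone and the agent alone, an evaluator must pay to rerun some tasks in each of those two ways. Khosravi and Huo showed that the best use of a fixed budget is a pair of clipped square-root sampling rules. Their proof obtains the multipliers in those rules from the Karush--Kuhn--Tucker theorem on a space of functions. We give a proof from one pointwise inequality and the intermediate value theorem. Each rule is scaled up until its own comparison reaches the optimal value of the problem, and the inequality shows that the resulting pair is within budget. No multiplier theorem, constraint qualification or duality theorem is needed, and the existence of an optimum comes out of the same argument. The proof covers every feasible budget and shows how the statement must be read in three boundary cases. We also derive their inference theorem from the ordinary central limit theorem by a coupling.
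\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{The replay question.}
An organization that deploys a human and an agent together sees only their joint result. It learns how either would have done alone by \emph{replaying} a task, at a price. Khosravi and Huo \cite{kh} ask how to choose replay probabilities so that the harder of the two comparisons becomes as easy as the budget allows. Their main result, the allocation theorem \cite[Theorem~4.2]{kh}, says that the optimal probabilities follow the clipped square-root rule of their method \TEAM.

\paragraph{The missing multipliers.}
Once the multipliers are given, the square root is a one-variable calculation. The substance of the theorem is that suitable multipliers exist. The proof in \cite{kh}, the only one we know, passes to an epigraph program over functions and invokes the necessity of the Karush--Kuhn--Tucker (KKT) conditions under Slater's condition. That step rests on a separation theorem. It also presupposes an optimum, whose existence needs a further argument such as weak compactness.

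We reverse the order of the argument. Whether or not an optimum exists, the problem has an infimum $t^\star$. Knowing this one number decouples the two comparisons, and each multiplier ratio becomes the root of a monotone equation in one variable.

\paragraph{Related work.}
Square-root allocation goes back to Neyman \cite{neyman}, and cost-aware versions appear in \cite{gilbert,angelopoulos}. Weso{\l}owski, Wieczorkowski and W\'ojciak \cite{www} treat two-sided bounds on finitely many strata through the KKT conditions. Wang, Wang and Miao \cite{wwm} solve a closely related maximin problem through its dual, but their parameters share one sampling rule, with no floor and no varying cost.

Our ingredients are classical. Comparing a pointwise minimizer of a Lagrangian with an arbitrary competitor is Everett's argument \cite{everett}, which certifies multipliers but does not supply them. Bringing every activity to a common level is the standard idea in min--max allocation with one constraint \cite{jacobsen,porteus,brown}. What we add is their combination at the level $t^\star$. For inference we follow Zrnic and Cand\`es \cite{zc} in comparing a tuned sampling rule with its limit. They assume that the tuning parameter equals its limit with probability tending to one, which a second-moment bound lets us avoid.

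\paragraph{Contributions.}
There are three.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{An elementary proof of the allocation theorem.} Three short steps give existence, the square-root form and complementary slackness together. The only limit theorem used is dominated convergence.
\item \textbf{The boundary cases are settled.} The proof describes all admissible multipliers, and examples show where a finite positive multiplier cannot exist.
\item \textbf{Inference without triangular arrays.} A coupling replaces the conditional Lindeberg--Feller and characteristic-function argument for \cite[Theorem~4.3]{kh}.
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:rule} introduces the rules. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:scope} examines their boundary cases. The proofs are in Appendix~\ref{app:proofs}. None uses a result of \cite{kh}.

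\section{Problem formulation}
\label{sec:problem}

We keep the model of \cite{kh}. A task has observed information $W$, an observed workflow outcome $T$, and two unobserved baseline outcomes $Y_j$, $j\in\{H,A\}$. The gain $\Delta_j=\E[T-Y_j]$ is to be compared with a threshold $\delta_j$. A \emph{rule} for baseline $j$ is a measurable function $q_j(W)$ with values in $[\ell_j,1]$, where $\ell_j=q_{j,\min}>0$ is the floor. Given the task, $Y_j$ is revealed by an indicator $R_j\sim\mathrm{Bernoulli}\{q_j(W)\}$ at a finite cost $c_j(W)\ge0$. The two indicators are drawn independently.

Let $\widetilde m_j$ be a predictor of $Y_j$ fitted on a separate pilot and then held fixed. Put $e_j=Y_j-\widetilde m_j(W)$ and $s_j(W)=\E[e_j^2\mid W]$. As the variances below require, $e_j$ and $T-Y_j$ are square integrable. The gain is estimated by averaging the score
\begin{equation}
\psi_j=T-\widetilde m_j(W)-\frac{R_j}{q_j(W)}\,e_j
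=(T-Y_j)+\Bigl(1-\frac{R_j}{q_j(W)}\Bigr)e_j .
\label{eq:score}
\end{equation}
Given the task, the last term has mean zero and variance $e_j^2(1/q_j-1)$. Hence $\psi_j$ has mean $\Delta_j$ and variance
\[
\sigma_j^2(q_j)=\kappa_j+\E[s_j/q_j],\qquad \kappa_j=\Var(T-Y_j)-\E[s_j].
\]

When $\Delta_j>\delta_j$, set $b_j=\kappa_j/(\Delta_j-\delta_j)^2$ and $u_j=s_j/(\Delta_j-\delta_j)^2$. The \emph{difficulty} and the \emph{cost} of a rule $q$ are
\[
D_j(q)=\frac{\sigma_j^2(q)}{(\Delta_j-\delta_j)^2}=b_j+\E[u_j/q],
\qquad C_j(q)=\E[c_jq].
\]
A pair of rules is \emph{feasible} if its total cost is at most the budget $B<\infty$. The design problem is to attain
\begin{equation}
t^\star=\inf\Bigl\{\max_j D_j(q_j)\;:\;C_H(q_H)+C_A(q_A)\le B\Bigr\}.
\label{eq:minimax}
\end{equation}

The budget is feasible when it covers the floors, that is, $B\ge B_0:=C_H(\ell_H)+C_A(\ell_A)$. In that case each $c_j$ is integrable. With no budget the optimal value would be $t_1=\max_jD_j(1)$, so $t_1\le t^\star<\infty$. We say that the budget \emph{binds} if $t^\star>t_1$.

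\section{The square-root rules}
\label{sec:rule}

\paragraph{One scale per comparison.}
The rule of \cite{kh} replays every free task, and where $c_j(W)>0$ it uses
\begin{equation}
q_j^\star(W)=\clip_{[\ell_j,1]}\sqrt{\frac{\lambda_j\,s_j(W)}{\eta\,(\Delta_j-\delta_j)^2\,c_j(W)}},
\qquad \lambda_H,\lambda_A\ge0,\quad\lambda_H+\lambda_A=1.
\label{eq:team}
\end{equation}
Here $\clip$ returns the nearest point of the interval. The multipliers enter only through the ratios $\lambda_j/\eta$. For a \emph{scale} $a\in[0,\infty)$ we therefore define
\[
q_j^a=\clip_{[\ell_j,1]}\sqrt{a\,u_j/c_j}\quad\text{where }c_j>0,
\qquad q_j^a=1\quad\text{where }c_j=0,
\]
and we let $q_j^\infty$ be the limit as $a\to\infty$. On each task $q_j^a$ is continuous and nondecreasing in $a\in[0,\infty]$. Also $C_j(q_j^0)=C_j(\ell_j)$, and $D_j(q_j^\infty)=D_j(1)$ because $q_j^\infty=1$ wherever $u_j>0$.

Finite scales $a_H,a_A$ that are not both zero give exactly \eqref{eq:team}, with
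\begin{equation}
\eta=\frac1{a_H+a_A},\qquad \lambda_j=\frac{a_j}{a_H+a_A}.
\label{eq:multipliers}
\end{equation}
The remaining pairs of scales are the limits of \eqref{eq:team} as $\eta\to0$ or $\eta\to\infty$.

\paragraph{Choosing the scales.}
Call a scale $a_j\in[0,\infty]$ \emph{matched} if
\begin{equation}
D_j(q_j^{a_j})\le t^\star,\qquad\text{with equality when }a_j>0.
\label{eq:matched}
\end{equation}
This condition involves one comparison at a time, and the budget enters only through $t^\star$.

\section{Theoretical guarantees}
\label{sec:theory}

The allocation theorem of \cite{kh} makes three claims. An optimal pair has the form \eqref{eq:team}, with $\eta>0$ if the budget binds. Only a comparison attaining the maximum gets positive weight. Both weights are positive when the comparisons equalize. Here is the theorem with its boundary cases written out.

\begin{theorem}[Matched scales solve the replay problem]
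\label{thm:allocation}
Suppose that $\Delta_j>\delta_j$ for both $j$, that the costs are nonnegative and finite, and that the budget is feasible.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item Each comparison has a matched scale. For any matched scales, the pair $q_j^\star=q_j^{a_j}$ is optimal in \eqref{eq:minimax}, and $a_j>0$ only if comparison $j$ attains the maximum.
\item If the budget binds, then both scales are finite, $q^\star$ spends exactly $B$, and every optimal pair equals $q^\star$ almost surely where $c_j>0$. If moreover $B>B_0$, the scales are not both zero, so \eqref{eq:team} holds with the multipliers \eqref{eq:multipliers} and $0<\eta<\infty$.
\item A comparison attaining the maximum has $a_j>0$, unless its rule is the floor rule $q_j^0$. Even then $a_j$ can be chosen in $(0,\infty)$ if $u_j/c_j$ is essentially bounded on $\{c_j>0\}$.
\end{enumerate}
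\end{theorem}

Part (a) needs the only real argument, which is that matched scales never overspend. Appendix~\ref{app:allocation} proves this by comparing them with a nearly optimal pair. If the budget does not bind, a comparison with $D_j(1)=t^\star$ has the matched scale $\infty$, which is the case $\eta=0$.

The qualifications in (b) and (c) lose nothing. If \eqref{eq:team} is optimal for some multipliers obeying complementary slackness, then the ratios $\lambda_j/\eta$ satisfy \eqref{eq:matched}. Part (a) therefore produces every such choice of multipliers.

The proof uses only that $b_j$ is real and that $u_j,c_j$ are nonnegative and integrable. It applies unchanged to pilot estimates $\widetilde b_j,\widetilde u_j$, which give the \TEAM\ rule, and to averages over a finite pool of tasks.

\paragraph{The deployed rule.}
In practice the family $q_j^a$ is built from the pilot estimates, and the scales are tuned on a pool of $n$ tasks. For a pair $a=(a_H,a_A)$, let $C(a)$ be the total cost and $M(a)$ the larger estimated difficulty. Let $C_n$ and $M_n$ be their versions with pool averages.

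The \emph{pool search} returns a measurable minimizer $\widehat a$ of $M_n$ subject to $C_n(a)=B_n$, where $B_n$ is $B$ clipped to the range of $C_n$. The \emph{population search} does the same with $M$ and $C$. These are the multiplier searches of \cite{kh}, with the limiting values of $\eta$ included. Under the selected rules $\widehat q_j$, let $\widehat\Delta_j$ and $\widehat\sigma_j^2$ be the empirical mean and variance of the scores. The workflow is declared better than both baselines if $\widehat\Delta_j-z_{1-\alpha}\widehat\sigma_j/\sqrt n>\delta_j$ for both $j$.

\begin{theorem}[Inference under the tuned rule]
\label{thm:inference}
Let the pool consist of i.i.d.\ tasks with bounded outcomes, independent of the pilot. For almost every pilot, suppose that the $\widetilde m_j$ are bounded and that all solutions of the population search give the same rules $q^\circ$ almost surely. Then, given the pilot,
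\[
\sqrt n\,(\widehat\Delta_H-\Delta_H,\ \widehat\Delta_A-\Delta_A)\xrightarrow{d}N(0,\Sigma),
\]
where $\Sigma$ is the covariance of the scores under $q^\circ$. If some $j$ has $\Delta_j\le\delta_j$ and $\Sigma_{jj}>0$, the conditional probability of a false claim is asymptotically at most $\alpha$. If that condition holds for almost every pilot, the bound holds unconditionally.
\end{theorem}

Appendix~\ref{app:inference} proves this by running the tuned and limiting rules on the same random numbers. The condition $\Sigma_{jj}>0$ holds unless $T-Y_j$ is constant. It is tacit in the Wald-test step of \cite{kh}, and Appendix~\ref{app:degenerate} shows that it cannot be dropped.

\section{Scope conditions}
\label{sec:scope}

\paragraph{Intuition.}
Suppose $W$ takes finitely many values, as it does on any fixed pool. Then $q_j^a$ is constant in $a$ near $0$ and near $\infty$. By (a) and (c), every feasible budget admits multipliers with $0<\eta<\infty$, and with $\lambda_j>0$ exactly for the comparisons attaining the maximum. For general $W$ there are three exceptions to this literal reading.

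\paragraph{Setting.}
Let $W$ be uniform on $(0,1)$, with $T=1$, $\widetilde m_j=0$ and $\delta_j=0$. Let $Y_j=\pm\sqrt{s_j(W)}$ with an independent fair sign. Then $\Delta_j=1$ and $D_j(q)=\E[s_j/q]$.

\paragraph{Finding.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Spending the budget is not the same as binding.} Take $s_j=W$, $c_j=1$, $\ell_j=\frac12$ and $B=2$. The only optimum is $q_H=q_A=1$, which spends $B$. Yet every $\eta>0$ gives $q_j=\frac12$ near $W=0$.
\item \emph{The minimal budget can force $\eta=\infty$.} Take $s_j=1$, $c_j=W$, $\ell_j=\frac12$ and $B=B_0=\frac12$. Only the floors are feasible. Yet a finite $\eta$ and a weight $\lambda_j>0$ give $q_j=1$ near $W=0$.
\item \emph{A tie at the floor can have weight zero.} Take $s_j=1$, $c_H=1$, $c_A=W$, $\ell_H=\frac14$, $\ell_A=\frac12$ and $B=\frac34>B_0$. Feasibility forces $\E[q_H]\le\frac12$. By Jensen's inequality $D_H\ge2$, with equality only if $q_H=q_A=\frac12$. This pair is optimal and has $D_H=D_A=2$. Yet $\lambda_A>0$ would give $q_A=1$ near $W=0$.
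\end{enumerate}

\section{Conclusion}

The optimal replay design is found by matching each comparison separately to the optimal value. The multipliers are the two resulting scales, normalized by their sum.

\paragraph{Limitations.}
The argument relies on each comparison having its own rule, so it does not cover the shared-rule problem of \cite{wwm}. It concerns the criterion \eqref{eq:minimax}, and says nothing about exact joint power in finite samples.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:allocation}}
\label{app:allocation}

\paragraph{One inequality.}
Fix a finite scale $a$ and a task. If $c_j>0$, the function $x\mapsto au_j/x+c_jx$ strictly decreases up to $\sqrt{au_j/c_j}$ and strictly increases afterwards. Its unique minimizer on $[\ell_j,1]$ is therefore $q_j^a$. If $c_j=0$, then $q_j^a=1$ is a minimizer. Taking expectations gives, for every rule $q$,
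\begin{equation}
aD_j(q_j^a)+C_j(q_j^a)\le aD_j(q)+C_j(q).
\label{eq:key}
\end{equation}

\paragraph{Matched scales exist.}
By dominated convergence, $D_j(q_j^a)$ and $C_j(q_j^a)$ are continuous in $a\in[0,\infty]$. The first is nonincreasing and ends at $D_j(1)\le t^\star$. If it starts at or below $t^\star$, the scale $0$ is matched. Otherwise it takes the value $t^\star$, by the intermediate value theorem.

\paragraph{Matched scales are within budget.}
Let $a_H,a_A$ be matched, and truncate them to $x_j=\min(a_j,k)$ with $0<k<\infty$. Either $x_j=0$ or $D_j(q_j^{x_j})\ge D_j(q_j^{a_j})=t^\star$. In both cases $x_jt^\star\le x_jD_j(q_j^{x_j})$. For any feasible pair $(q_H,q_A)$ with objective value $t$, inequality \eqref{eq:key} now gives
\begin{equation}
(x_H+x_A)\,t^\star+\sum_jC_j(q_j^{x_j})
\;\le\;\sum_j\bigl\{x_jD_j(q_j)+C_j(q_j)\bigr\}
\;\le\;(x_H+x_A)\,t+B.
\label{eq:chain}
\end{equation}
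Let $t\downarrow t^\star$ to get $\sum_jC_j(q_j^{x_j})\le B$, and then let $k\to\infty$. Thus $q^\star$ is feasible. By \eqref{eq:matched} its objective is at most $t^\star$, so it is optimal, and a comparison with $a_j>0$ attains the maximum. This proves (a).

\paragraph{The remaining clauses.}
Suppose the budget binds. Then $D_j(q_j^\infty)\le t_1<t^\star$, so matched scales are finite. If $q^\star$ left part of the budget unspent, the pair $(1-\varepsilon)q_j^\star+\varepsilon$ would be feasible for small $\varepsilon>0$. By convexity of $1/x$, its objective would be at most $(1-\varepsilon)t^\star+\varepsilon t_1<t^\star$, which is impossible. So $q^\star$ spends $B$, and this excludes $a_H=a_A=0$ when $B>B_0$.

For an optimal pair $q$, the two ends of \eqref{eq:chain} with $x_j=a_j$ now coincide. Hence \eqref{eq:key} is an equality for both $j$, which forces $q_j=q_j^\star$ almost surely where $c_j>0$. This proves (b).

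For (c), the scale $a_j=0$ gives the floor rule. Suppose $D_j(q_j^0)=t^\star$ and $u_j/c_j\le K$ almost surely on $\{c_j>0\}$, with $K>0$. Then $q_j^a=q_j^0$ almost surely for $a\le\ell_j^2/K$, so all these scales are matched. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:inference}}
\label{app:inference}

We condition on the pilot. In this proof $q_j^a$ and $D_j$ are formed from the pilot estimates. Let $a^\circ$ solve the population search.

\paragraph{The rules converge.}
The pool averages of $c_jq_j^a$, $\widetilde u_j/q_j^a$ and $q_j^a$ are monotone in $a$. Almost surely they converge to their expectations at every rational $a$ and at $\infty$. These expectations are continuous on $[0,\infty]$, so monotonicity makes the convergence uniform. Fix such a sample path and a subsequence along which $\widehat a$ has a limit $a\in[0,\infty]^2$. Then $C(a)=\lim B_n=C(a^\circ)$.

Suppose $M(a)>M(a^\circ)$, with the maximum in $M(a)$ attained by $H$, say. By continuity there is $x<a_H^\circ$ with $M(a^\circ)<D_H(q_H^x)<M(a)$. The rule $q_H^x$ lies below $q_H^\circ$ and differs from it with positive probability, necessarily where $c_H>0$. So $a'=(x,a_A^\circ)$ has $C(a')<C(a)$ and $M(a')<M(a)$. Far along the subsequence, $C_n(a')<B_n$ and $M_n(a')<M_n(\widehat a)$. Raising $a'$ until $C_n=B_n$ does not increase $M_n$, and this contradicts the choice of $\widehat a$. Hence $a$ solves the population search and gives the rules $q^\circ$.

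Any two rules $q_j^x,q_j^y$ are pointwise ordered, so
\[
\varepsilon_{nj}=\frac1n\sum_i\bigl|\widehat q_j(W_i)-q_j^\circ(W_i)\bigr|
\]
is the absolute difference of two pool averages. It therefore tends to zero along the subsequence. Since $[0,\infty]^2$ is compact, $\varepsilon_{nj}\to0$ almost surely.

\paragraph{The coupling.}
Take independent uniform variables $U_{ij}$ on $(0,1)$, independent of the tasks, and set
\[
R_{ij}=\mathbf 1\{U_{ij}\le\widehat q_j(W_i)\},\qquad
R^\circ_{ij}=\mathbf 1\{U_{ij}\le q_j^\circ(W_i)\}.
\]
Let $\psi_{ij}$ and $\psi^\circ_{ij}$ be the corresponding scores \eqref{eq:score}, and put $\xi_{ij}=\psi_{ij}-\psi^\circ_{ij}$. For $p,q\in(0,1]$ and a uniform $U$,
\[
\E\Bigl[\Bigl(\frac{\mathbf 1\{U\le p\}}p-\frac{\mathbf 1\{U\le q\}}q\Bigr)^{2}\Bigr]
=\frac1p+\frac1q-\frac2{\max(p,q)}=\frac{|p-q|}{pq}.
\]
Given all the tasks, $\xi_{1j},\dots,\xi_{nj}$ are independent with mean zero. Bounded convergence then gives
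\begin{equation}
\E\Bigl[\Bigl(\frac1{\sqrt n}\sum_i\xi_{ij}\Bigr)^{2}\Bigr]
=\E\Bigl[\frac1n\sum_i\xi_{ij}^2\Bigr]
\le\frac{\|e_j\|_\infty^2}{\ell_j^2}\,\E[\varepsilon_{nj}]\longrightarrow0.
\label{eq:coupling}
\end{equation}

\paragraph{The limit and the error rate.}
The pairs $(\psi^\circ_{iH},\psi^\circ_{iA})$ are i.i.d.\ and bounded, with mean $(\Delta_H,\Delta_A)$ and covariance $\Sigma$. The ordinary central limit theorem and \eqref{eq:coupling} give the normal limit. By the triangle inequality, the empirical standard deviations of $\psi_{ij}$ and $\psi^\circ_{ij}$ differ by at most $(n^{-1}\sum_i\xi_{ij}^2)^{1/2}$. Hence $\widehat\sigma_j^2\to\Sigma_{jj}$ in probability.

If $\Delta_j\le\delta_j$, a false claim implies $\sqrt n(\widehat\Delta_j-\Delta_j)>z_{1-\alpha}\widehat\sigma_j$. When $\Sigma_{jj}>0$, this event has probability tending to $\alpha$. This is the intersection--union argument \cite{berger}. The reverse Fatou lemma removes the conditioning on the pilot. \hfill$\square$

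\section{Why the limiting variance must be positive}
\label{app:degenerate}

This example is not used in either proof. Let $W$ be uniform on $(0,1)$, and let $T=Y_H=Y_A\in\{0,1\}$ with $P(T=0\mid W)=W^{5/2}$. For both baselines take $c_j=1+W$, $\ell_j=\frac12$ and $\delta_j=0$, with pilot output $\widetilde m_j=1$, $\widetilde b_j=0$ and $\widetilde u_j=(1+W)^3$. Let $B=3$. Both gains are zero, $q^\circ\equiv1$ is unique, and $\Sigma=0$.

With probability tending to $\frac12$, full replay of the pool exceeds $B$, by an amount of exact order $n^{-1/2}$ in probability. We work on that event. By symmetry the search gives both baselines the rule $\min\{1,(1+W)/(1+h)\}$, where $h$ makes the saving
\[
\frac2{n(1+h)}\sum_i(1+W_i)(h-W_i)_+
\]
equal to the excess. The saving is monotone in $h$. At $h=xn^{-1/4}$ it equals $n^{-1/2}\{x^2+o_P(1)\}$, by Chebyshev's inequality. So $h$ has exact order $n^{-1/4}$ in probability.

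A score is nonzero only if $W_i<h$ and $T_i=0$. Given the $W_i$, the expected number of such tasks that miss a replay is $O_P(nh^{9/2})=o_P(1)$. When all are replayed, their scores equal $(h-W_i)/(1+W_i)\in(0,h]$. The number $N$ of them with $W_i<h/2$ has order $nh^{7/2}\to\infty$, and each of these scores is at least $h/4$. For both $j$, therefore,
\[
\frac{\sqrt n\,\widehat\Delta_j}{\widehat\sigma_j}\ge\frac{\sum_i\psi_{ij}}{(\sum_i\psi_{ij}^2)^{1/2}}\ge\frac{\sqrt N}2\longrightarrow\infty
\]
in probability. The false-claim probability is at least $\frac12-o(1)$.

\end{document}
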